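# The exact weight decay generated by Ornstein–Uhlenbeck input noise in a linear perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear unit with $N$ inputs learns $p=\alpha N$ patterns by gradient descent while its inputs carry Gaussian noise with correlation $\gamma e^{-\Delta|t|}$. For random patterns, and to first order in $1/\Delta$, Krogh found that this noise is equivalent to a weight decay. Here the equivalence is proved for the mean weights at every fixed $\Delta>0$, for arbitrary targets and any normalized pattern matrix of bounded norm. The decay is given by an explicit recursion, and the error is $O(1/N)$ uniformly in frequency and in time. For random patterns the longest relaxation time is also found, with $t\to\infty$ taken before $N\to\infty$. For $\alpha\le1$ it is strictly longer than the response function predicts. For large $\Delta$ the two times begin to coincide at $\alpha=1+\gamma^2/\Delta+o(1/\Delta)$.

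## 1. Introduction

Noise on the training inputs has long been known to regularize a neural network. For the linear perceptron Krogh [1], using the diagrams of [2], found that it amounts to a weight decay proportional to the load. That calculation assumes random patterns, infinitely many inputs and fast noise, and it is carried to first order in the correlation time. Later results concern a cost averaged over the noise [3], noise redrawn independently at every step [4, 5], or frozen noisy copies of the data [6]. None of them covers a finite correlation time, where the weights are correlated with a noise that keeps changing.

In this paper the model of [1] is solved at every correlation time. Let $\Xi$ be the $p\times N$ matrix with entries $N^{-1/2}\xi_i^\mu$, where the $\xi^\mu$ are the patterns, and let $\zeta\in\mathbb R^p$ contain the targets. The network sees $X_t=\Xi+Z_t$. The entries of $Z_t$ are independent, centred, stationary Gaussian processes with

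$$\mathbb E\,Z_{t,\mu i}Z_{s,\mu i}=\frac{\gamma}{N}e^{-\Delta|t-s|},\qquad \gamma,\Delta>0. \tag{1}$$

With unit learning rate and a weight decay $\lambda\ge0$, the learning equation is

$$\dot w=X_t^\top(\zeta-X_tw)-\lambda w. \tag{2}$$

Put $\alpha=p/N$, $A=\Xi^\top\Xi$, $\tilde A=\Xi\Xi^\top$ and $B=\Xi^\top\zeta$. Patterns and targets are held fixed, and $\mathbb E$ is the average over the noise. It is assumed throughout that

$$\|\Xi\|\le K,\qquad 1/K\le\alpha\le K,\qquad N\ge N_0. \tag{3}$$

The positive constants $c,C,N_0$ depend only on $K,\gamma,\Delta$ unless stated otherwise.

Three results will be obtained.

(i) *Weight decay.* The time average of $w$ is $(A+\Lambda)^{-1}B+O(|\zeta|/N)$, with an explicit scalar $\Lambda>\lambda$. The response function and the whole mean learning curve are found to the same accuracy. The formulae of [1] are the first two terms in an expansion of this solution.

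(ii) *Relaxation.* For random patterns the limit of the top Lyapunov exponent of (2) is determined. Here the equivalence with a weight decay fails, for $\alpha<1$ already at order $1/\Delta$.

(iii) *Error.* The stationary cost on the noisy inputs is found in closed form, with weight noise and output noise included.

Several ideas are taken from earlier work. At $\Delta=0$ the recursion below becomes the fixed point equation for static information-plus-noise matrices [7, 8], and its derivation uses the Gaussian method described in [9]. Response equations for a generator that is itself a time-dependent Gaussian matrix go back to Kraichnan [10]. They were treated by operator methods, and for exponential correlations, in [11, 12]. Mean-field calculations of the stability of such systems are given in [13]. Dynamical mean-field theorems for learning, such as [14, 15], describe fixed inputs over bounded time intervals. The generator in (2) is quadratic in a moving matrix with a frozen part, and the results needed here concern infinite times, including the case $\lambda=0$.

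## 2. The response function

Let $U(t,s)$ solve $\partial_tU=-X_t^\top X_tU$ with $U(s,s)=1$. Then $\|U(t,s)\|\le1$, and all moments of $\|X_t\|$ are bounded uniformly in $N$. It is shown in appendix A that

$$\mathbb E\|U(t,0)\|\le Ce^{-ct}, \tag{4}$$

$$\operatorname{Var}\operatorname{tr}U(t,0)+\operatorname{Var}\operatorname{tr}\big(X_tU(t,0)X_0^\top\big)\le C(1+t)^2. \tag{5}$$

For a constant force $f$ and complex $z$, define

$$w_t=\int_{-\infty}^te^{-z(t-s)}U(t,s)(f+X_s^\top\zeta)\,ds,\qquad r_t=\zeta-X_tw_t. \tag{6}$$

This is the stationary solution of $\dot w=-zw+f+X^\top r$. By (4) and Hölder's inequality, the $L^8$ norms of $w_t$ and $r_t$ are at most $C(|f|+|\zeta|)$ for $\operatorname{Re}z\ge-c$. Their means are written $\bar w$ and $\bar r$.

The matrix taking $f$ to $\bar w$ is the response function of [1], at $z=\lambda-\mathrm i\omega$. Its normalized trace, and that of the matrix taking $\zeta$ to $\bar r$, are

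$$\begin{aligned}G_N(z)&=\frac1N\int_0^\infty e^{-zt}\,\mathbb E\operatorname{tr}U(t,0)\,dt,\\ R_N(z)&=1-\frac1p\int_0^\infty e^{-zt}\,\mathbb E\operatorname{tr}\big(X_tU(t,0)X_0^\top\big)\,dt.\end{aligned} \tag{7}$$

They will be compared with the solution of

$$G(z)=\frac1N\operatorname{tr}(a+A/b)^{-1},\qquad R(z)=\frac1p\operatorname{tr}(b+\tilde A/a)^{-1}, \tag{8}$$

$$a(z)=z+\alpha\gamma R(z+\Delta),\qquad b(z)=1+\gamma G(z+\Delta). \tag{9}$$

These equations express $(G,R)(z)$ as an explicit function $\Phi_z$ of $(G,R)(z+\Delta)$. Let $D$ be the convex set of pairs of complex numbers with non-negative real parts.

**Lemma 1.** *On $\operatorname{Re}z>0$, equations (8) and (9) have exactly one solution with values in $D$. It is analytic, and $|G|\le1/\operatorname{Re}z$, $|R|\le1$. For $\operatorname{Re}z\ge\Delta/2$ the map $\Psi_n=\Phi_z\circ\cdots\circ\Phi_{z+(n-1)\Delta}$ has Lipschitz constant at most $C^n/n!$ on $D$, and $(G,R)(z)=\lim_n\Psi_n(0,1)$.*

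*Proof.* For an argument in $D$ and $x\ge0$, one has $\operatorname{Re}(a+x/b)\ge\operatorname{Re}z$ and $\operatorname{Re}(b+x/a)\ge1$. Hence $\Phi_z$ maps $D$ into itself, with the stated bounds.

In its Jacobian the entry $\partial R/\partial G$ is bounded by $\gamma$, and the other three entries by $C(\operatorname{Re}z)^{-2}$. The large entry is off the diagonal, so for $\operatorname{Re}z\ge\Delta/2$ a product of two consecutive Jacobians has norm at most $C(\operatorname{Re}z)^{-2}$. Since $\operatorname{Re}(z+j\Delta)\ge(j+1)\Delta/2$, grouping the factors in pairs gives $C^n/n!$. Uniform convergence, analyticity and uniqueness follow. One more application of $\Phi_z$ reaches all $\operatorname{Re}z>0$. ∎

The functions $a$ and $b$ are thus analytic for $\operatorname{Re}z>-\Delta$. The effective weight decay is their product,

$$\Lambda(z)=\big[z+\alpha\gamma R(z+\Delta)\big]\big[1+\gamma G(z+\Delta)\big]. \tag{10}$$

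**Theorem 1.** *Assume (1) and (3). There is $c_0=c_0(K,\gamma,\Delta)>0$ such that, for $\operatorname{Re}z\ge-c_0$, one has $\operatorname{Re}a\ge\operatorname{Re}z+2c_0$, $\operatorname{Re}b\ge1$ and*

$$\big|\bar w-(A+\Lambda)^{-1}(bf+B)\big|\le\frac{C(|f|+|\zeta|)}{N(1+|z|)}, \tag{11}$$

$$\big|\bar r-(\tilde A+\Lambda)^{-1}(a\zeta-\Xi f)\big|\le\frac{C(|f|+|\zeta|)}{N}. \tag{12}$$

*Proof.* Take $|f|+|\zeta|=1$, and let $c_0\le\Delta/2$ be small enough for the moment bounds on (6) to hold. A variation of the input path changes (6) by

$$\delta w_0=\int_{-\infty}^0e^{zs}U(0,s)\big(\delta X_s^\top r_s-X_s^\top\delta X_s\,w_s\big)\,ds. \tag{13}$$

Gaussian integration by parts gives $\mathbb E[Z_{0,\mu i}F]=N^{-1}\mathbb E\,\delta F$, where the variation is $\delta X_s=\gamma e^{-\Delta|s|}e_\mu e_i^\top$. This is first applied with a finite lower limit in (6), which is then removed using (4). Put $V_s=\gamma e^{(z+\Delta)s}U(0,s)$. Summing over $i$ and over $\mu$, respectively, gives

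$$\mathbb E[Z_0w_0]=\frac1N\,\mathbb E\int_{-\infty}^0\big[(\operatorname{tr}V_s)\,r_s-X_sV_s^\top w_s\big]ds,$$

$$\mathbb E[Z_0^\top r_0]=-\alpha\gamma\bar w+\frac1N\,\mathbb E\int_{-\infty}^0\big[\operatorname{tr}(X_0V_sX_s^\top)\,w_s-V_s^\top X_0^\top r_s\big]ds.$$

Since $\|V_s\|\le\gamma e^{-\Delta|s|/2}$, the terms without a trace contribute $O(1/N)$ in norm. By (5) and the Cauchy–Schwarz inequality, replacing each trace by its mean also costs $O(1/N)$.

Let $a_N,b_N$ be defined by (9) with $G_N,R_N$ in place of $G,R$. The averaged equations $0=-z\bar w+f+\mathbb E[X_0^\top r_0]$ and $\bar r=\zeta-\mathbb E[X_0w_0]$ now read

$$a_N\bar w-\Xi^\top\bar r=f+O(1/N),\qquad \Xi\bar w+b_N\bar r=\zeta+O(1/N). \tag{14}$$

To invert them, note that stationarity of $\mathbb E|w_t|^2$ gives

$$\operatorname{Re}\big(\langle f,\bar w\rangle+\langle\zeta,\bar r\rangle\big)=\mathbb E|r_0|^2+\operatorname{Re}z\;\mathbb E|w_0|^2. \tag{15}$$

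Suppose $\operatorname{Re}z\ge\Delta/2$. Because $\zeta=r_0+X_0w_0$, the right-hand side is at least $c|\zeta|^2$. Taking $\zeta=0$ shows that $\operatorname{Re}G_N\ge0$, and taking $f=0$ shows that $\operatorname{Re}R_N\ge c$. After decreasing $c_0$ it follows that $\operatorname{Re}a_N\ge\operatorname{Re}z+3c_0$ and $\operatorname{Re}b_N\ge1$ whenever $\operatorname{Re}z\ge-c_0$.

The off-diagonal part of the system (14) is antisymmetric, so the system has a uniformly bounded inverse. Taking normalized traces of the diagonal blocks gives

$$(G_N,R_N)(z)=\Phi_z\big((G_N,R_N)(z+\Delta)\big)+O(1/N)$$

uniformly for $\operatorname{Re}z\ge\Delta/2$. Put $y_j=(G_N,R_N)(z+j\Delta)$, a bounded sequence in $D$. By lemma 1,

$$|y_0-(G,R)(z)|\le\sum_{j\ge0}\big|\Psi_j(y_j)-\Psi_{j+1}(y_{j+1})\big|\le\frac CN\sum_{j\ge0}\frac{C^j}{j!}.$$

Thus $a_N-a$ and $b_N-b$ are $O(1/N)$ on $\operatorname{Re}z\ge-c_0$. This gives the bounds on $a$ and $b$, and shows that (14) also holds with $a,b$. Solving it proves (11) and (12). The extra factor in (11) comes from $\|(a+A/b)^{-1}\|\le C/(1+|z|)$, which holds because $\operatorname{Re}a\ge c_0$ and $|a-z|\le\alpha\gamma$. ∎

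## 3. Learning with noise

The response function will now be used to describe the learning process, first in general and then for the patterns of [1].

### 3.1. Arbitrary patterns

Let $w_*(t)$ be the function whose Laplace transform is $z^{-1}[A+\Lambda(\lambda+z)]^{-1}B$.

**Theorem 2.** *Assume (1) and (3), let $\lambda\ge0$, and let $w(t)$ solve (2) with $w(0)=0$. Then*

$$\sup_{t\ge0}|\mathbb Ew(t)-w_*(t)|\le C|\zeta|/N. \tag{16}$$

*Moreover $\Lambda(\lambda)>\lambda$, and from any initial condition, almost surely,*

$$\left|\lim_{t\to\infty}\frac1t\int_0^tw(s)\,ds-[A+\Lambda(\lambda)]^{-1}B\right|\le C|\zeta|/N. \tag{17}$$

*Proof.* By stationarity of the noise, the Laplace transform of $\mathbb Ew(t)$ is $\bar w(\lambda+z)/z$, with $f=0$. Subtract the transform of $w_*$ and move the inversion contour to $\operatorname{Re}z=-c_0/2$. By (11), the residue at zero is $O(|\zeta|/N)$ and the remaining integrand is bounded by $C|\zeta|N^{-1}(1+|\operatorname{Im}z|)^{-2}$. This proves (16).

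The norm $\|U(t,0)\|$ is non-increasing, so by (4) it tends to zero almost surely. Every solution therefore approaches the stationary one, whose time average is $\bar w(\lambda)$ by ergodicity. Now (11) gives (17). Finally, $a(\lambda)$ and $b(\lambda)$ are real, with $a(\lambda)>\lambda$ and $b(\lambda)\ge1$. ∎

The vector $[A+\Lambda]^{-1}B$ minimizes $|\zeta-\Xi w|^2+\Lambda|w|^2$. A single scalar therefore describes the effect of the noise on the time-averaged weights, however anisotropic the patterns are. It depends on the patterns only through the spectrum of $A$, and it does not depend on the targets.

### 3.2. Random patterns

A sequence of pattern matrices will be called *random* if it has the following properties:

- $p/N\to\alpha\in(0,\infty)$;
- the spectral distribution of $A$ tends to the Marchenko–Pastur law $\rho_0$;
- the largest and the $\min(p,N)$th singular values of $\Xi$ tend to $1+\sqrt\alpha$ and $|1-\sqrt\alpha|$.

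These hold almost surely when the $\xi_i^\mu$ come from an array of independent, identically distributed variables with zero mean, unit variance and finite fourth moment [16].

The transform $m(u)=\int\rho_0(dx)/(u+x)$ satisfies

$$1/m=u+\alpha/(1+m). \tag{18}$$

The lowest point in the support of $\rho_0$ is $x_0=0$ for $\alpha\le1$, and $x_0=(\sqrt\alpha-1)^2$ for $\alpha>1$.

The estimates in lemma 1 are uniform in $N$, so $G,R,a,b$ converge as $N\to\infty$. For random patterns these letters will denote the limits. Equation (8) becomes

$$G=b\,m(\Lambda),\qquad R=\frac1{b\,[1+m(\Lambda)]}, \tag{19}$$

and (18) turns this into a closed pair of Dyson equations,

$$\frac1{G(z)}=z+\alpha\big[R(z)+\gamma R(z+\Delta)\big],\qquad \frac1{R(z)}=1+G(z)+\gamma G(z+\Delta). \tag{20}$$

The full self-energy is thus $\alpha R(z)+\alpha\gamma R(z+\Delta)$. The second term corresponds to the family of diagrams left unsummed in appendix B of [1].

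For bounded $z$ and large $\Delta$ one can iterate (20), starting from $|R|\le1$. With $q=z+\alpha(1+\gamma)$ the result is

$$\begin{aligned}a&=z+\alpha\gamma\left[1-\frac{1+\gamma/2}{\Delta}+\frac{(1+\gamma/2)^2+(1+\gamma/4)q}{\Delta^2}\right]+O(\Delta^{-3}),\\ b&=1+\frac\gamma\Delta-\frac{\gamma q}{\Delta^2}+O(\Delta^{-3}).\end{aligned} \tag{21}$$

To order $1/\Delta$, $a-z$ is the weight decay of [1] and $1/b$ is its reduced input variance.

## 4. Relaxation times

In this section the patterns are random. Two rates have to be distinguished: that of the mean response, and that at which a single run forgets its initial condition.

**Theorem 3.** *For random patterns and all $\gamma,\Delta>0$,*

$$G(z)=\int\frac{\rho(dx)}{z+x},\qquad R(z)=1-\int\frac{\sigma(dx)}{z+x}. \tag{22}$$

*Here $\rho$ is a probability measure whose support starts at a point $\nu\ge0$, and $\sigma$ is a positive measure on $[\nu,\infty)$ of mass at most $1+\gamma$. The number $-\nu$ is the largest real root of $\Lambda(z)=-x_0$. At this point $G$ has a simple pole if $\alpha<1$, an inverse square root singularity if $\alpha=1$, and a finite square root branch point if $\alpha>1$.*

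*Proof.* The noise is Markovian and reversible, and reversing time transposes $U$. With $M_t=\mathbb E[U(t,0)\mid Z_0]$ this gives

$$\mathbb E\operatorname{tr}U(t+s,0)=\mathbb E\operatorname{tr}M_tM_s^\top.$$

The same holds for the second trace in (7), with $M_t=\mathbb E[X_tU(t,0)\mid Z_0]$.

A bounded continuous function $F$ on $[0,\infty)$ for which $F(t+s)$ is a positive definite kernel is the Laplace transform of a finite positive measure on $[0,\infty)$ [17]. Hence $G_N$ and $R_N$ have the form (22), with masses $1$ and $p^{-1}\operatorname{tr}A+\gamma\to1+\gamma$. Vague limits give (22). The mass of $\rho$ is one because $zG(z)\to1$ by (20).

Define $\nu$ for the moment as the lowest point in the union of the two supports. Then $a$ and $b$ are analytic for $\operatorname{Re}z>-\nu-\Delta$. On the real axis there, $a'\ge1$, $b>0$ and $b'<0$. It follows that $\Lambda'>0$ wherever $\Lambda\le0$.

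Starting from positive $z$, continue (19) to the left until either $\Lambda=-x_0$ or $z=-\nu$. If $-\nu$ were reached with $\Lambda(-\nu)>-x_0$, both $G$ and $R$ would continue analytically through $-\nu$ with real values. This contradicts Stieltjes inversion. The continuation therefore stops at a simple root of $\Lambda=-x_0$, where $G$ inherits the singularity of $m$ at $-x_0$. That root must be $-\nu$, and $\nu$ lies in the support of $\rho$. The three types of singularity are read off from (18). ∎

The change of singularity at $\alpha=1$ thus survives at every correlation time.

Two runs driven by the same noise differ by $e^{-\lambda t}U(t,0)$ applied to their initial difference. The longest relaxation time is therefore $1/(\lambda+\kappa_N)$, where

$$-\kappa_N=\lim_{t\to\infty}\frac1t\log\|U(t,0)\|=\inf_{t>0}\frac1t\,\mathbb E\log\|U(t,0)\|. \tag{23}$$

The limit exists almost surely and in mean by the subadditive ergodic theorem [18]. For an ordinary weight decay, the limit of $\kappa_N$ would be the position $\nu$ of the first singularity of the response function.

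Let $\Pi$ denote convolution with $\pi_\Delta(\omega)=\Delta/[\pi(\Delta^2+\omega^2)]$, and put $\mathcal K=1+\gamma\Pi$. For $s<\nu$ define an operator on $L^2(d\omega)$ by

$$\mathcal B_s=\sqrt\alpha\,|R|\,\mathcal K\,|G|, \tag{24}$$

where $|G|$ and $|R|$ act by multiplication and are evaluated at $z=-s+\mathrm i\omega$.

**Theorem 4.** *For random patterns and all $\gamma,\Delta>0$,*

$$\lim_{N\to\infty}\kappa_N=\kappa=\sup\{s<\nu:\|\mathcal B_s\|<1\}. \tag{25}$$

*One has $0<\kappa\le\nu$, and $\kappa<\nu$ whenever $\alpha\le1$.*

This is proved in appendices B and C. For fast noise the criterion can be evaluated.

**Theorem 5.** *For random patterns, fix $\gamma$ and let $\Delta\to\infty$.*

*(a) For fixed $\alpha<1$,*

$$\nu=\alpha\gamma\Big(1-\frac{1+\gamma/2}{\Delta}\Big)+O(\Delta^{-2}),\qquad \kappa=\nu-\frac{\alpha(1-\alpha)\gamma^2}{2\Delta}+o(\Delta^{-1}).$$

*(b) For $\alpha=1+y/\Delta$, uniformly in $0\le y\le\gamma^2$, one has $\Delta^2(\nu-\kappa)\to(\gamma^2-y)^2/4$.*

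*(c) Given $y>\gamma^2$ and $K$, one has $\kappa=\nu$ for all $1+y/\Delta\le\alpha\le K$ once $\Delta$ is large enough.*

The proof is in appendix D. By (a), the corrected weight decay of [1] is the rate of the mean response, and the true rate differs from it at the same order as the correction. By (b) and (c), there is a second transition at $\alpha=1+\gamma^2/\Delta+o(1/\Delta)$, at which the two rates merge.

## 5. Learning error

Let white noise of variance $2T$ be added to each component of (2), and white noise of variance $2T'$ to each target. These noises are independent of each other and of the input noise. Given the inputs they add a centred term to (6), which converges by (4). The means $\bar w$ and $\bar r$ are therefore unchanged.

By Itô's formula, (15) with $f=0$ and $z=\lambda$ becomes

$$\mathbb E|\zeta-Xw|^2+\lambda\,\mathbb E|w|^2=\langle\zeta,\bar r\rangle+NT+(\operatorname{tr}A+p\gamma)T'.$$

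The first term on the right is given by (12). The minimum of $|\zeta-\Xi v|^2+\Lambda|v|^2$ over $v$ is $\Lambda\langle\zeta,(\tilde A+\Lambda)^{-1}\zeta\rangle$. Hence, for all patterns obeying (3), the stationary cost is

$$\begin{aligned}\mathbb E|\zeta-Xw|^2+\lambda\,\mathbb E|w|^2={}&\frac1b\min_v\big(|\zeta-\Xi v|^2+\Lambda|v|^2\big)\\&+NT+(\operatorname{tr}A+p\gamma)T'+O(|\zeta|^2/N),\end{aligned} \tag{26}$$

with $b$ and $\Lambda$ taken at $z=\lambda$.

Now take $\lambda=0$ and random patterns, and average over uncorrelated targets with zero mean and unit variance. The error per pattern tends to

$$\hat E=\frac1{b(0)\,[1+m(\Lambda(0))]}+\frac T\alpha+(1+\gamma)T'. \tag{27}$$

This holds at every $\Delta$. It is the error on the noisy inputs that the network actually receives, whereas the error evaluated in [1] refers to the clean patterns.

## 6. Conclusion

For Gaussian, exponentially correlated input noise, the equivalence with a weight decay needs neither fast noise nor random patterns. It holds for the mean weights up to $O(1/N)$, with the decay (10).

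It does not extend to all properties of a single run. For random patterns with $\alpha\le1$ the true relaxation is strictly slower than that of the mean. For fast noise this persists up to $\alpha\simeq1+\gamma^2/\Delta$.

The constants in theorems 1 and 2 are not claimed to be uniform as $\Delta\to0$ or $\gamma\to0$. The second transition has been located only for large $\Delta$, although the criterion (25) holds for all $\Delta$.

## Appendix A. Contraction and variance bounds

The singular values of an $n\times N$ standard Gaussian matrix, $n\ge N$, lie within $\sqrt N+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ [19]. In particular this bounds the moments of $\|X_t\|$.

To prove (4), choose $\lceil4K\rceil$ orthonormal functions $\phi_j$ on $[0,1]$ which are orthogonal to the constants and diagonalize the covariance (1) on their span. The matrices $Y_j=\int_0^1\phi_j(t)X_t\,dt$ are independent, centred and Gaussian, with entries of variance at least $c/N$. Together they have at least $4N$ rows. By Bessel's inequality and the singular value bound, with probability at least $1/2$,

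$$\int_0^1|X_tv|^2dt\ge c_1\ \text{ for all unit }v,\qquad \int_0^1\|X_t\|^2dt\le C_1.$$

On this event put $v_t=U(t,0)v$ and $d=\int_0^1|X_tv_t|^2dt$. Then $|v_1|^2=1-2d$ and $|v_t-v|\le\sqrt{C_1d}$. The triangle inequality gives $\sqrt{c_1}\le(1+C_1)\sqrt d$. Consequently $\mathbb E\|U(1,0)\|^2\le1-c$.

On $L^2$ of the law of $Z_0$, define

$$\mathsf TF=\mathbb E\big[\|U(1,0)\|F(Z_1)\mid Z_0\big].$$

Then $\|\mathsf T\|\le1$ and $\|\mathsf T1\|\le\sqrt{1-c}$. The Ornstein–Uhlenbeck semigroup $\mathsf P_l$ has norm $e^{-\Delta l}$ on functions of mean zero, in any dimension. Thus

$$\|\mathsf T\mathsf P_l\|\le\sqrt{1-c}+e^{-\Delta l}<1$$

for a fixed large $l$. Submultiplicativity and the Markov property give $\mathbb E\|U(n(1+l),0)\|\le\|\mathsf T\mathsf P_l\|^n$, which proves (4).

A path of unit Cameron–Martin norm for (1) satisfies $\sup_s\|\delta X_s\|_{\rm HS}^2\le\gamma/N$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}F\le\gamma\,\mathbb EH^2/N$ whenever $|\delta F|\le H\sup_s\|\delta X_s\|_{\rm HS}$.

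For $F=\operatorname{tr}U(t,0)$, Duhamel's formula allows $H=2\sqrt N\int_0^t\|X_s\|ds$. For the second trace in (5), multiply this by $\|X_t\|\|X_0\|$ and add $\sqrt N(\|X_t\|+\|X_0\|)$. This proves (5).

## Appendix B. Exchange of the limits

*The limiting system.* Put $k(t)=1+\gamma e^{-\Delta|t|}$, and choose vectors $h_t$ in a real Hilbert space with $\langle h_t,h_s\rangle=k(t-s)$. On its full Fock space [20], with vacuum $\Omega$, let $\ell(g)\varphi=g\otimes\varphi$. Define

$$\mathsf x(g)=\sqrt\alpha\,\ell(g)+\ell(g)^*,\qquad \ell_t=\ell(h_t),\qquad \mathsf x_t=\mathsf x(h_t).$$

Let $\dot{\mathsf u}_t=-\mathsf x_t^*\mathsf x_t\mathsf u_t$ with $\mathsf u_0=1$, and put $\psi_t=\mathsf u_t\Omega$. With $L=(1+\gamma)(1+\sqrt\alpha)^2$ one has $\|\mathsf x_t\|^2\le L$, so $\|\psi_t\|\ge e^{-Lt}$. It will be shown that both limits below exist and that

$$\kappa:=\lim_{N\to\infty}\kappa_N=-\lim_{t\to\infty}t^{-1}\log\|\psi_t\|. \tag{B1}$$

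For independent invariant factors, and for free factors, related results are in [21, 22].

*Fixed times.* For each $t$ and $\delta>0$,

$$N^{-1}\|U(t,0)\|_{\rm HS}^2\to\|\psi_t\|^2\ \text{ in probability},\qquad \mathbb P\big(\|U(t,0)\|>\|\mathsf u_t\|+\delta\big)\to0. \tag{B2}$$

The proof uses strong asymptotic freeness [23, section 4.2], in the following form. Take finitely many independent GOE matrices, and a deterministic projection whose normalized rank converges in $(0,1)$. The normalized trace and the norm of any polynomial in them converge almost surely. The limits are the trace and norm of the same polynomial in free semicircular elements and a free projection, in a $C^*$-algebra with faithful trace.

First let $\Xi$ be Gaussian. Then finitely many $X_t$ are linear combinations of off-diagonal blocks of independent GOE matrices. By Wick's formula, the limit of $N^{-1}\operatorname{tr}\prod_jX_{t_j}^\top X_{t_j}$ is a sum over non-crossing pairings. A pair contributes $k(t_i-t_j)$, with an extra factor $\alpha$ if its left member is a transpose. The same sum gives $\langle\Omega,\prod_j\mathsf x_{t_j}^*\mathsf x_{t_j}\Omega\rangle$. A faithful trace determines norms from moments, so the limiting norm of a polynomial in the $X_t^\top X_t$ is at most its norm on Fock space.

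Making $X_s$ piecewise constant on a mesh $\varepsilon$ changes $U(t,0)$ by $O(t\sqrt\varepsilon)$ in expected norm, uniformly in $N$. The same holds for $\mathsf u_t$. The resulting exponentials are approximated by polynomials on a bounded interval, which contains the spectra with probability tending to one. This proves (B2) for Gaussian $\Xi$.

For any random sequence in the sense of section 3.2, the ordered singular values differ from the Gaussian ones by $o(1)$ uniformly. This is because their common limit law fills an interval, and the extreme values converge to its ends. The noise is invariant under left and right rotations, so Duhamel's formula transfers (B2) to this case.

*Upper bound.* The next step is a Haagerup inequality, proved as in [24, 25]. For even $n$ put

$$W(g_1\otimes\cdots\otimes g_n)=\sum_{j=0}^nc_j\,\ell(g_1)\cdots\ell(g_j)\,\ell(g_{j+1})^*\cdots\ell(g_n)^*,$$

with $c_j=1$ for even $j$ and $c_j=\alpha^{-1/2}$ for odd $j$, and extend linearly. Then $W(\varphi)\Omega=\varphi$. Each summand acts on the leading tensor factors as a matrix of Hilbert–Schmidt norm $c_j\|\varphi\|$. Hence $\|W(\varphi)\|\le C(n+1)\|\varphi\|$.

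Expand the alternating product $\mathsf x(g_1)^*\mathsf x(g_2)\cdots\mathsf x(g_n)$. The words containing no adjacent pair $\ell^*\ell$ sum to $\alpha^{n/4}W(g_1\otimes\cdots\otimes g_n)$. Such a pair is a scalar, so by inclusion–exclusion the other words sum to a combination of shorter alternating products.

By induction, a polynomial $\mathcal P$ of degree at most $d$ in the $\mathsf x_t^*\mathsf x_t$ equals $\sum_{n\le2d}W(\varphi_n)$, where the $\varphi_n$ are the orthogonal components of $\mathcal P\Omega$. Thus

$$\|\mathcal P\|\le C(1+d)^{3/2}\|\mathcal P\Omega\|.$$

This extends to norm limits of such polynomials.

Apply it to the time-ordered series for $\mathsf u_t$, truncated before order $d=\lceil e^2Lt\rceil$. The remainder has norm at most $(Lt)^d/d!\le e^{-Lt}\le\|\psi_t\|$. Therefore $\|\mathsf u_t\|\le C(1+t)^{3/2}\|\psi_t\|$. Since $\log\|U\|\le0$, equations (23) and (B2) now give

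$$\limsup_N(-\kappa_N)\le\liminf_t\,t^{-1}\log\|\psi_t\|. \tag{B3}$$

*Lower bound.* The idea is that a short stretch of noise spreads any vector over all directions. Let $Y$ be $Z_{\varepsilon/2}-\mathbb E[Z_{\varepsilon/2}\mid Z_0,Z_\varepsilon]$, normalized so that its entries have variance $1/N$. Then

$$X_s=X_s'+\phi(s)Y,$$

with $X'$ independent of $Y$ and $\phi^2\le\gamma$. By the Markov property, $\phi$ vanishes outside $(0,\varepsilon)$.

Put $J=\int\phi^2>0$ and $S=\int_0^\varepsilon\|X_s\|^2ds$. By the Gaussian norm bound, $\varepsilon$ can be fixed so small that the event $\mathcal E=\{\mathbb E_YS\le1/12\}$ has probability tending to one.

Fix $X'$ in $\mathcal E$ and unit vectors $v,v'$. Set

$$F=\langle v',U(\varepsilon,0)v\rangle,\qquad F_0=\langle Yv',Yv\rangle-(p/N)\langle v',v\rangle.$$

Then $\mathbb E_YF_0^2\le2p/N^2$. Two integrations by parts give

$$\mathbb E_Y[FF_0]=N^{-2}\sum_\mu\mathbb E_Y\,\partial_Y^2F[e_\mu v^\top,e_\mu v'^\top].$$

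The second derivative has two parts. When both derivatives act at the same time they give

$$-\int_0^\varepsilon\phi(s)^2\big\langle v',U(\varepsilon,s)(v'v^\top+vv'^\top)U(s,0)v\big\rangle\,ds\le-J(1-2S),$$

because $\|U(\varepsilon,s)-1\|+\|U(s,0)-1\|\le S$. When they act at different times, the contribution is at most $4(\int|\phi|\,\|X_s\|ds)^2\le4JS$ in modulus.

Thus $\mathbb E_Y[FF_0]\le-pJ/(2N^2)$. By Cauchy–Schwarz,

$$\mathbb E_Y\langle v',U(\varepsilon,0)v\rangle^2\ge\frac{pJ^2}{8N^2}\ge\frac{c_2^2}{N}. \tag{B4}$$

Now let $v$ depend on the noise before time zero, and put $M=U(t+\varepsilon,\varepsilon)$. Both are functions of $X'$. Summing (B4) over the rows of $M$ gives, on $\mathcal E$,

$$\mathbb E_Y|U(t+\varepsilon,0)v|^2\ge c_2^2N^{-1}\|M\|_{\rm HS}^2.$$

The gradient of $|U(t+\varepsilon,0)v|$ with respect to $Y$ is at most $2\sqrt{JS}$, so its conditional variance is $O(1/N)$. By (B2), this length is at least $c_2\|\psi_t\|/2$ with probability tending to one, uniformly in the choice of $v$.

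Its logarithm is always at least $-\int_0^{t+\varepsilon}\|X_s\|^2ds$, which is bounded in $L^2$ uniformly in $N$. Hence

$$\mathbb E\log|U(t+\varepsilon,0)v|\ge\log\big(c_2\|\psi_t\|/2\big)-o(1).$$

Apply this on consecutive intervals of length $t+\varepsilon$, taking for $v$ the current direction of one solution. Summing gives

$$\liminf_N(-\kappa_N)\ge\frac{\log(c_2\|\psi_t\|/2)}{t+\varepsilon}.$$

The constant $c_2$ does not depend on $t$. Letting $t\to\infty$ and using (B3) proves (B1). By (4) and Jensen's inequality, $\kappa>0$.

## Appendix C. The ladder sum

Let $\check G(t)=\int e^{-xt}\rho(dx)$ and $\check R(t)=\delta(t)-\int e^{-xt}\sigma(dx)$, and let $*$ denote convolution on $[0,t]$. In the time domain (20) reads

$$\check G'=-\alpha(k\check R)*\check G,\qquad \check G(0)=1,\qquad \check R+(k\check G)*\check R=\delta.$$

Consider the Volterra system on Fock space

$$\psi=\check G\,\Omega-\check G*(\ell\chi),\qquad \chi=\sqrt\alpha\,\check R*(\ell\psi). \tag{C1}$$

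Its solution satisfies $\ell_t^*\psi_t=-((k\check G)*\chi)_t$, so $\chi_t=\mathsf x_t\psi_t$. It also satisfies $\ell_t^*\chi_t=\sqrt\alpha((k\check R)*\psi)_t$, so

$$\dot\psi=-\alpha(k\check R)*\psi-\ell\chi=-\mathsf x^*\chi.$$

This is therefore the $\psi_t$ of appendix B. In particular $\|\psi_t\|\ge\check G(t)$, which gives $\kappa\le\nu$.

Fix $s<\nu$. Let $P_n(\omega)$ be the squared norm of the Laplace transform, at $z=-s+\mathrm i\omega$, of the component $\psi^{(2n)}$ of tensor degree $2n$. Define $Q_n$ in the same way from $\chi^{(2n+1)}$.

Tensoring with $h_t$ multiplies two-time inner products by $k(t-t')$, and so acts on squared transforms as $\mathcal K$. Equation (C1) gives

$$P_0=|G|^2,\qquad Q_n=\alpha|R|^2\mathcal KP_n,\qquad P_{n+1}=|G|^2\mathcal KQ_n. \tag{C2}$$

The function $g=|G|$ is strictly positive and belongs to $L^2$. By Plancherel's theorem,

$$I_n:=2\pi\int_0^\infty e^{2st}\|\psi_t^{(2n)}\|^2dt=\int P_n\,d\omega=\langle g,(\mathcal B_s^*\mathcal B_s)^ng\rangle. \tag{C3}$$

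If $\|\mathcal B_s\|<1$, then $\sum I_n<\infty$, and (B1) gives $s\le\kappa$.

Conversely, let $s<\kappa$. The time-ordered series gives $\|\psi_t^{(2n)}\|\le(Lt)^n/n!$. Use this bound for $t\le\delta n$, with $\delta$ small, and use (B1) for $t>\delta n$. The result is $I_n=O(q^n)$ for some $q<1$.

The operator $\mathcal B_s^*\mathcal B_s$ preserves positivity. The same bound therefore holds with $g$ replaced by any function dominated by a multiple of $g$. Such functions are dense, so the spectral theorem gives $\|\mathcal B_s\|^2\le q<1$. This proves (25).

Finally let $\alpha\le1$. By theorem 3, $H^2:=\int_{-1}^1|G|^2d\omega\to\infty$ as $s\uparrow\nu$. Applied to the unit vector $g1_{[-1,1]}/H$, the operator $\mathcal B_s$ gives a function that is at least

$$\sqrt\alpha\,\gamma H\,|R|\,\pi_\Delta(|\omega|+1).$$

Since $|R-1|\le(1+\gamma)/|\omega|$ by (22), it follows that $\|\mathcal B_s\|\to\infty$. But $\|\mathcal B_s\|<1$ for every $s<\kappa$. Hence $\kappa<\nu$, and theorem 4 is proved.

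## Appendix D. Fast noise

Here $\gamma$ is fixed and $1/K\le\alpha\le K$. All constants are independent of $\Delta$ and of $\eta=\nu-s>0$. Put

$$\beta(\eta)=\frac{\alpha\gamma^2}{2\Delta}\,m(\eta-x_0).$$

It will be shown that, for each $\delta>0$ and all large $\Delta$,

$$\beta(\eta)\le1-\delta\ \Rightarrow\ \nu-\kappa\le\eta,\qquad \beta(\eta)\ge1+\delta\ \Rightarrow\ \nu-\kappa\ge\eta. \tag{D1}$$

For $z>0$ one has $z+\nu\le1/G\le z+\alpha(1+\gamma)$, so $\nu$ is bounded. Equations (10) and (22) then give $\Lambda'=1+O(1/\Delta)$ on $\operatorname{Re}z\ge-\nu$. By theorem 3,

$$\Lambda(z)+x_0=(z+\nu)\big(1+O(1/\Delta)\big). \tag{D2}$$

In particular $\Lambda$ avoids $(-\infty,-x_0]$ on $\operatorname{Re}z>-\nu$, so (19) holds throughout that half-plane.

Put $\theta=\sqrt\alpha\,GR=\sqrt\alpha\,m/(1+m)$. Take imaginary parts of (18), and of (18) multiplied by $m$. Using continuity for real $\Lambda$, one finds $|\theta|<1$ and

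$$F_1:=\frac{|G|^2}{1-|\theta|^2}=|b|^2\int\frac{\rho_0(dx)}{|x+\Lambda|^2},\qquad F_2:=\frac{|\theta|^2}{1-|\theta|^2}=\int\frac{x\,\rho_0(dx)}{|x+\Lambda|^2}.$$

By (D2), $|x+\Lambda|=|x-x_0+\eta+\mathrm i\omega|\,(1+O(1/\Delta))$ for $x\ge x_0$. Therefore

$$\int F_1\,d\omega=\pi\,m(\eta-x_0)\big(1+O(1/\Delta)\big),\qquad F_1\le\frac C{\omega^2},\qquad \int F_2\,d\omega\le C. \tag{D3}$$

The last bound uses $m(-x_0)=1/(\sqrt\alpha-1)$ when $\alpha>1$.

Let $F_3=\alpha|R|^2(1+F_2)$. The function $R=(1-\theta/\sqrt\alpha)/b$ is bounded, and $|R-1|\le(1+\gamma)/|\omega|$. Thus $|F_3-\alpha|\le C/(1+|\omega|)+CF_2$. Since $\|\pi_\Delta\|_\infty=O(\Delta^{-1})$ and $\|\pi_\Delta\|_2=O(\Delta^{-1/2})$, the kernel of $\Pi F_3\Pi$ is

$$\alpha\,\pi_{2\Delta}(\omega-\omega')+O(\Delta^{-3/2}), \tag{D4}$$

uniformly in both variables.

Let $P$ and $Q$ be the sums of the $P_n$ and $Q_n$ up to a common finite index. Substituting the relations (C2) into each other gives

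$$P\le F_1(1+\gamma\Pi Q)+\gamma F_2\Pi P,\qquad Q\le F_2(1+\gamma\Pi Q)+\gamma F_3\Pi P. \tag{D5}$$

Put $I=\int P$ and $J=1+\gamma\sup\Pi Q$, both finite. By (D3)–(D5),

$$I\le\pi\,m(\eta-x_0)\big(1+O(1/\Delta)\big)J,\qquad J\le1+\frac{CJ}{\Delta}+\frac{\alpha\gamma^2I}{2\pi\Delta}\big(1+O(\Delta^{-1/2})\big).$$

If $\beta\le1-\delta$, these inequalities bound $I$ independently of the index. By (C3) and (B1), $s\le\kappa$. This is the first implication in (D1).

If $s<\kappa$, the full sums are integrable and (D5) holds for them with equality. Hence $P\ge\gamma^2F_1\,\Pi F_3\Pi P$. Integrate over $[-1,1]$, use (D4) on $[-1,1]^2$, and divide by $\int_{-1}^1P>0$. With (D3) this gives

$$1\ge\beta\big(1-O(\Delta^{-1/2})\big)-O(1/\Delta),$$

which proves the second implication.

It remains to evaluate $\beta$. For fixed $\alpha<1$, theorem 3 gives $a(-\nu)=0$, and (21) gives the stated expansion of $\nu$. Also $m(\eta)=(1-\alpha)/\eta+O(1)$, so

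$$\beta(x/\Delta)\to\frac{\alpha(1-\alpha)\gamma^2}{2x}$$

for fixed $x>0$. With (D1) this proves part (a) of theorem 5.

For $\alpha\ge1$ put $d=\sqrt\alpha-1$ and $v=1/m(\eta-x_0)>d$. Equation (18) becomes

$$(v-d)^2=\eta(1+v).$$

With $\alpha=1+y/\Delta$ and $\eta=x^2/\Delta^2$ this gives $\Delta v\to y/2+x$. Hence $\beta\to\gamma^2/(y+2x)$, uniformly for bounded $y\ge0$, and (D1) proves (b).

Finally, for $\alpha>1$ and every $\eta>0$,

$$\beta(\eta)\le\frac{\alpha\gamma^2}{2\Delta(\sqrt\alpha-1)}.$$

The right-hand side decreases in $\alpha$ on $(1,4]$ and is $O(1/\Delta)$ for $4\le\alpha\le K$. Its maximum over $1+y/\Delta\le\alpha\le K$ therefore tends to $\gamma^2/y$. For $y>\gamma^2$ and large $\Delta$, (D1) gives $\nu-\kappa\le\eta$ for every $\eta>0$. This proves (c).
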